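# The Price of Bits Freezing: Limits on Absorbing Gaussian Updates into a Quantized Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Bits Freezing (FedBiF) keeps a model at $m$ bits per parameter (bpp) and lets clients rewrite only $n$ of those bits in each round. We ask how accurately such a model can absorb the updates produced by local training. The classical lower bound on the relative squared error of a Gaussian update is $4^{-n}$, and it ignores that the model must absorb the next update too. For i.i.d. isotropic Gaussian updates and many rounds, we prove the following.

- With all bits active, the optimal error is exactly $2^{-m}$, half of the classical exponent.
- If the model is a fixed sum of contributions from $n$-bpp blocks, and one block is rewritten per round in an order independent of the updates, it is exactly $2^{-n}$.
- If the blocks are rewritten cyclically and the decoder is arbitrary, it lies between $0.94$ and $1.32$ times $4^{-mn/(m+n)}$.

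For bounded weights and $n\ge1$, we also find the exact optimum without freezing. The lower bounds hold in every dimension and for every training rule. The matching constructions use exponentially large codebooks as the dimension tends to infinity.

## I. Introduction

Federated learning (FL) alternates between broadcasting a model and collecting local updates, and both links are usually compressed. Li et al. [1] proposed FedBiF, which compresses both with one representation. The server broadcasts an $m$-bit word for each parameter. A client trains the activated bits, leaves the others frozen, and uploads what it has trained. The aim is to avoid the error incurred by quantizing an update after training.

How small can this error become if both the training rule and the meaning of the bits may be redesigned? For a single Gaussian update described with $n$ bpp, the optimal relative error is $4^{-n}$ [2]. However, an update written *in place* faces a second constraint. The new bits must describe the update and also preserve what the old bits said about the model.

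A heuristic shows the effect. Suppose the weights have size $s$ and the updates have unit variance. Rounding to $m$ bpp costs about $s^24^{-m}$ per parameter. Each update increases $s^2$ by one, and shrinking the weights back costs about $1/(4s^2)$. The sum is smallest at $2^{-m}$. This calculation assumes a round codebook. We prove that no other shape does better, even if it changes from round to round, and we then measure the additional cost of freezing.

For i.i.d. isotropic Gaussian updates, in the limit of many rounds, this paper makes three contributions.

- **An exact half-rate law.** The optimal error of an $m$-bpp model is $2^{-m}$, whatever the uplink budget. For fixed additive decoders with one active $n$-bpp block, chosen independently of the updates, it is $2^{-n}$ however many bits are frozen.
- **The limit of cyclic freezing.** When $n$ divides $m$, we determine the optimum over all decoders to within a factor of $1.32$. The effective number of bits $R$ satisfies $1/R=1/m+1/n$.
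- **The exact uplink–downlink tradeoff.** Without freezing, for bounded weights and $n\ge1$, we give the optimum in closed form. Uplink bits beyond about $(m+1)/2$ do not help.

## II. Related Work

### A. Quantization in Federated Learning

Safaryan, Shulgin and Richtárik [3] state the bound $4^{-n}$ as an uncertainty principle for compression operators and show that it is asymptotically tight. Oracle lower bounds for quantized optimization [4], [5] restrict the gradient messages but allow a real-valued model. Our bounds are strictly larger than $4^{-n}$ because they also account for the finite representation of the model.

Training without full-precision weights has been analyzed for particular algorithms [6], [7]. The error floors stated in [1] scale as $\sqrt m\,4^{-m}$. They concern optimization error, which is a different quantity from the update error studied here. We neither use nor contradict them.

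### B. Finite Memory and Reusable Codes

Leighton and Rivest [8] showed that a time-invariant $S$-state machine estimates a probability with optimal squared error of order $1/S$, rather than $1/S^2$. This is the closest precedent we know for a halved exponent. Wu, Wang and Deng [9] bound the memory cost of streaming Gaussian mean estimation by telescoping a Gaussian-smoothed entropy potential. We also telescope a smoothed potential, but ours is a Wasserstein distance.

Malleable coding [10] studies the reuse of part of a codeword across one lossless update. Our cyclic construction uses Slepian–Wolf binning over a window of rounds, as Etezadi, Khisti and Trott [11] do for recovery from erasures.

### C. Transport Inequalities

We use Talagrand's inequality [12], in the sharpened conditional form of Bai, Wu and Özgür [13]. We also use the evolution variational inequality for the heat flow [14], in the dimensional form of Erbar, Kuwada and Sturm [15]. Lemmas 2 and 3 are consequences of these known results.

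Our stationary subproblem is related to indirect rate–distortion with perfect perception, considered for a given source in [16]. Here the source is the model itself, so its law must also be optimized. Zou et al. [17] prove a Gaussian extremal inequality for information-constrained self-couplings. Our couplings are between a law and its Gaussian convolution.

## III. Preliminaries

### A. Federated Updates

The model has $d$ parameters, and $|\cdot|$ is the Euclidean norm. For random vectors we write

$$\|U\|^2=\mathbb E|U|^2/d,\qquad \langle U,V\rangle=\mathbb E[U\cdot V]/d.$$

In round $t$, uncompressed training would move the model from $X_{t-1}$ to $X_{t-1}+Z_t$.

**Assumption 1.** The updates $Z_1,Z_2,\dots$ are independent $N(0,I_d)$ vectors.

This assumption holds throughout. Changing the variance only rescales the problem. The next assumption is used only where stated, and it is implied by Assumption 4 of [1].

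**Assumption 2.** Every model satisfies $|X_t|\le P\sqrt d$.

The *update error* and its time average are

$$D_t=\|X_{t-1}+Z_t-X_t\|^2,\qquad \bar D_T=\frac1T\sum_{t=1}^TD_t.$$

Thus $D_t$ is the expected value at $X_t$ of the local loss $w\mapsto|w-X_{t-1}-Z_t|^2/d$.

### B. Quantization and Bits Freezing

Rates $m,n$ are positive reals. An **$m$-bit protocol** has a random seed $\omega$ independent of the updates. After round $t\ge0$ it holds a word $S_t$ from a set of at most $2^{md}$ elements. The word is any measurable function of $(\omega,Z_1,\dots,Z_t)$, and the model is $X_t=g_t(\omega,S_t)$ for arbitrary decoders $g_t$. We consider three subclasses.

- In an **$(m,n)$-protocol**, $S_t$ has at most $2^{nd}$ possible values given $\omega$ and the earlier updates. This describes a total uplink of $n$ bpp.
- In a **cyclic protocol**, $m=\ell n$ for an integer $\ell$. The word consists of $\ell$ blocks with at most $2^{nd}$ values each. Only block $t\bmod\ell$ may change in round $t$.
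- An **additive protocol** has the same blocks. One block, determined by $t$ and $\omega$, may change in each round. The model is $X_t=\sum_jg^{(j)}(\omega,S_t^{(j)})$, where the maps $g^{(j)}$ do not depend on $t$.

The broadcast models of FedBiF form an $m$-bit protocol for any number of clients, once the transmitted step sizes are counted in $m$. With one client per round and a fixed step size, FedBiF is additive, and under its default schedule it is also cyclic. Averaging several clients and requantizing can alter the frozen bits, so the two freezing classes do not cover that case.

A value $D$ is **achievable** in a class if for every $\epsilon>0$ there is a $P$ with the following property. For every $T$ and all large $d$, some protocol in the class satisfies Assumption 2 and has $D_t\le D+\epsilon$ for all $t\le T$.

## IV. Methodology

Sections IV-A and IV-B give the constructions, and Section IV-C states the limits. The Appendix contains the proofs.

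### A. Spherical Models

**Lemma 1.** Let $a,\zeta>0$ satisfy $a^2+\zeta^2<1-4^{-m}$ and $4^m(1-a^2)<4^n$. For all large $d$ there is a set $C$ of at most $2^{md}$ unit vectors with the following properties. Call $x,y\in C$ *neighbors* if $x\cdot y\ge a$. Every $x\in C$ has at most $2^{nd}$ neighbors, including itself, and uniformly in $x$,

$$\mathbb E\max_{y\text{ a neighbor of }x}y\cdot Z\ge(\zeta-o(1))\sqrt d,\qquad Z\sim N(0,I_d).$$

The *spherical protocol* stores $x_t\in C$ and sets $X_t=s\sqrt d\,x_t$. The client uploads the index of the neighbor of $x_{t-1}$ that has the largest inner product with $Z_t$. Hence

$$D_t\le1+2s^2(1-a)-2s\zeta+o(1).$$

Take $s=\zeta/(2-2a)$, and let $a^2\to1-4^{n-m}$ and $\zeta^2\to(4^n-1)4^{-m}$ within the allowed region. For $0<n<m$, this shows that $(m,n)$-protocols achieve

$$F(m,n)=1-\left(1-4^{-n}\right)\frac{1+\sqrt{1-4^{n-m}}}{2}.\tag{1}$$

At $n_*=\frac12\log_2(2^{m+1}-1)$, substitution gives $F(m,n_*)=2^{-m}$.

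### B. Hashed Bits Freezing

To obtain a cyclic protocol, run the spherical protocol at rates $0<n'<m'$ satisfying

$$m'+(\ell-1)n'<m.\tag{2}$$

Write a random hash of $x_t$ into the activated block. The word then holds hashes of the last $\ell$ models. The decoder looks for the unique sequence of $\ell$ successive neighbors with these hashes and outputs its last element. Appendix D shows that this achieves $F(m',n')$.

### C. Error Analysis

**Theorem 1 (All bits active).** For all $d$ and $T$, every $m$-bit protocol satisfies

$$\bar D_T\ge2^{-m}-\sqrt{2^{1-m}/T}.$$

The value $2^{-m}$ is achievable.

**Theorem 2 (Additive freezing).** For all $d$ and $T$, every additive protocol satisfies

$$\bar D_T\ge2^{-n}-\sqrt{2^{1-n}\ell/T}.$$

The value $2^{-n}$ is achievable by additive protocols.

**Theorem 3 (Cyclic freezing).** Let $\delta=4^{-(m+1)/(\ell+1)}$ and $L=(1+1/\ell)\delta$. For all $d$ and all multiples $T$ of $\ell$, every cyclic protocol satisfies

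$$\bar D_T\ge L-2\sqrt{\delta/(\ell T)}.$$

The value $\ell^{1/(\ell+1)}L$ is achievable by cyclic protocols.

For every $\ell$ we have $\ell^{1/(\ell+1)}\le4^{1/5}<1.32$. Also,

$$L=c_\ell\,4^{-mn/(m+n)},\qquad c_\ell=(1+1/\ell)\,4^{-1/(\ell+1)}\in[0.94,1].$$

**Theorem 4 (No freezing).** Let $1\le n\le n_*$. Under Assumption 2, every $(m,n)$-protocol satisfies

$$\bar D_T\ge F(m,n)-(1+4P^2)/T,$$

and $F(m,n)$ is achievable. For $n\ge n_*$, the value $2^{-m}$ of Theorem 1 is achievable by $(m,n)$-protocols.

Training usually pulls the model toward a minimizer. A step of SGD on an isotropic quadratic centered at the origin, with Gaussian gradient noise, has target $\beta X_{t-1}+Z_t$. This case also has an exact answer.

**Theorem 5 (Contracting updates).** Let $0<\beta\le1$ and redefine $D_t=\|\beta X_{t-1}+Z_t-X_t\|^2$. Let $D_\beta$ be the positive root of

$$D\,(1-\beta^2+\beta^2D)=4^{-m}.$$

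Under Assumption 2, every $m$-bit protocol satisfies $\bar D_T\ge D_\beta-(1+4P^2)/T$, and $D_\beta$ is achievable.

In particular, the error remains of order $2^{-m}$ whenever $1-\beta^2=O(2^{-m})$.

## V. Numerical Comparison

Table I evaluates the theorems at four configurations tested in [1].

**Table I. Optimal long-run relative update error.**

| $(m,n)$ | Classical bound $4^{-n}$ | No freezing | Cyclic, any decoder | Additive |
|---|---|---|---|---|
| (3, 1) | 0.25 | 0.262 | 0.333 to 0.439 | 0.5 |
| (4, 1) | 0.25 | 0.253 | 0.312 to 0.413 | 0.5 |
| (4, 2) | 0.0625 | 0.077 | 0.148 to 0.188 | 0.25 |
| (4, 4) | 0.0039 | 0.0625 | 0.0625 | 0.0625 |

**Short horizons.** At $m=4$ and $T=200$, Theorem 1 already gives $\bar D_T\ge0.0375$, more than nine times $4^{-m}$.

**An explicit scheme.** Passing the additive limit does not require a large codebook. Let $n=1$, and write $u_t=\operatorname{sign}(Z_t)$ into the activated bit plane. Let the place value of each plane decay with its age:

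$$X_t=c\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)u_{t-j}.$$

For $t>m$, the increment is $c\,(u_t-\frac1m\sum_{j=1}^mu_{t-j})$. Therefore $D_t=1-2c\sqrt{2/\pi}+c^2(1+1/m)$, whose minimum over $c$ is $1-\frac2\pi\frac m{m+1}$. At $m=4$ this is $0.491$, below the long-run error of every additive protocol.

## VI. Conclusion and Future Work

For i.i.d. Gaussian updates, each activated bit of a fixed additive representation is worth exactly half a bit of ordinary update compression. Other decoders recover part of this loss, and Theorem 3 bounds how much they can recover under cyclic freezing.

These results concern update error. They do not predict test accuracy, and the updates in real training need not be independent or isotropic. We leave open the exact constant in Theorem 3 for $\ell\ge2$, the tradeoff of Theorem 4 for $n<1$, and efficient codes that attain the limits.

## Appendix

### A. Tools

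Entropies are in nats. Let $W$ be the quadratic Wasserstein distance for the norm $\|\cdot\|$. Put

$$r(U)=(2\pi e)^{-1/2}e^{h(U)/d},$$

and define $r(U\mid Y)$ from $h(U\mid Y)$ in the same way. The maximum-entropy property gives $r(U)\le\|U\|$. Write $\gamma_u=N(0,uI_d)$, and write $\mu_u=\mu*\gamma_u$ for a finitely supported law $\mu$. Let $\nu$ denote any law with finite second moment and finite differential entropy. We use three published facts.

- **Entropy power inequality [2].** The function $r(\mu_u)^2-u$ is nonnegative and nondecreasing in $u>0$.
- **Talagrand's inequality [12].** $W^2(\nu,\gamma_1)\le2\,\mathrm{KL}(\nu\Vert\gamma_1)/d$.
- **Evolution variational inequality [14, Ch. 11].** The function $u\mapsto W^2(\mu_u,\nu)$ is locally absolutely continuous on $(0,\infty)$. Its derivative is at most $\ln\big(r(\mu_u)/r(\nu)\big)$ almost everywhere.

**Lemma 2.** For $0<\alpha\le b$,

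$$W^2(\mu_b,\nu)\le W^2(\mu_\alpha,\nu)+\int_\alpha^b\Big(1-\frac{r(\nu)}{r(\mu_u)}\Big)du.$$

*Proof.* Let $f(u)=W^2(\mu_u,\nu)$, and let $\nu^\kappa$ be the dilation of $\nu$ by $\kappa>0$. Expanding squares shows that $W^2(\mu_u,\nu^\kappa)-\kappa f(u)-(1-\kappa)u$ does not depend on $u$. Hence, for almost every $u$ and all rational $\kappa>0$,

$$\kappa f'(u)+1-\kappa\le\ln\frac{r(\mu_u)}{\kappa\,r(\nu)}.$$

Let $\kappa\to r(\mu_u)/r(\nu)$ and integrate. ∎

**Lemma 3.** Let $U\sim\nu$, and let $Y$ have a finitely supported law $\mu'$. For any joint distribution and any $\alpha>0$,

$$\|U-Y\|^2\ge W^2(\nu,\mu'_\alpha)-\alpha+2\sqrt\alpha\,r(U\mid Y).$$

*Proof.* Condition on $Y=y$ and put $A=(U-y)/r(U\mid Y=y)$, so that $r(A)=1$. Talagrand's inequality couples $A$ with $G\sim\gamma_1$ so that $\|A-G\|^2\le\|A\|^2-1$. Equivalently, $\langle A,G\rangle\ge1$.

Do this for every $y$. Then $G$ is independent of $Y$, and Jensen's inequality gives $\langle U-Y,G\rangle\ge r(U\mid Y)$. Now expand the right side of $W^2(\nu,\mu'_\alpha)\le\|U-Y-\sqrt\alpha\,G\|^2$. ∎

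### B. Lower Bounds in Theorems 1–3

Fix $\delta>0$ and $\tau\ge1$. Define

$$\alpha=\frac\delta{1+2\delta},\qquad\eta=\sqrt{\alpha/\tau},\qquad\Phi(\mu)=W^2(\mu_\alpha,\gamma_\tau).$$

**Lemma 4.** Let $X\sim\mu$ and $Y\sim\mu'$ be finitely valued, and let $Z\sim\gamma_1$ be independent of $X$. Put $V=X+Z$ and $i=I(V;Y)/d$. Then

$$\|V-Y\|^2+2\delta i\ge2\delta\Big(1+\ln\frac1{2\delta}\Big)+\eta\,\Gamma,\qquad\Gamma=\min\{\Phi(\mu'),\tau\}-\Phi(\mu)-1.$$

*Proof.* Put $r=r(V)\ge1$ and $\xi=r-\sqrt{r^2-1+\alpha}$. For $u\le1$, the entropy power inequality gives $r(\mu_u)^2\le r^2-1+u$. Lemma 2 therefore yields

$$W^2(\mu_1,\gamma_\tau)\le\Phi(\mu)+1-2\sqrt\tau\,\xi.$$

Let $w=W(\mu_1,\mu'_\alpha)$. The map $x\mapsto\min\{x^2,\tau\}$ is $2\sqrt\tau$-Lipschitz. By the triangle inequality,

$$\min\{\Phi(\mu'),\tau\}\le W^2(\mu_1,\gamma_\tau)+2\sqrt\tau\,w.$$

Together these give $w\ge\xi+\Gamma/(2\sqrt\tau)$.

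Put $q=e^{-i}$, so that $r(V\mid Y)=rq$. Lemma 3 and the inequality $w^2\ge2\sqrt\alpha\,w-\alpha$ give

$$\|V-Y\|^2\ge2\sqrt\alpha\,(\xi+rq)-2\alpha+\eta\Gamma.$$

By Cauchy–Schwarz,

$$\sqrt{r^2-1+\alpha}+\sqrt{1-\alpha}\sqrt{q^2+2q}\le(1+q)r.$$

Hence $\|V-Y\|^2\ge\phi(i)+\eta\Gamma$, where

$$\phi(i)=2\sqrt{\alpha(1-\alpha)}\sqrt{e^{-2i}+2e^{-i}}-2\alpha.$$

The last square root is log-convex, so $\phi$ is convex on $\mathbb R$. At $i=\ln\frac1{2\delta}$ it has value $2\delta$ and slope $-2\delta$. Its tangent line there gives the claim. ∎

**Proof of the lower bound in Theorem 3.** Condition on $\omega$, and take $\delta$ as in the theorem.

*Step 1: one cycle.* Consider $\ell$ consecutive rounds, numbered $1,\dots,\ell$, and let $E_t=X_{t-1}+Z_t-X_t$. Choose an orthogonal $\ell\times\ell$ matrix whose first row has all entries $\ell^{-1/2}$. Apply it across rounds to obtain $\tilde Z_j$ from $(Z_t)$ and $\tilde E_j$ from $(E_t)$.

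The $\tilde Z_j$ are independent standard Gaussians, independent of $S_0$. With $\varepsilon_j=\|\tilde E_j\|^2$, we have $\sum_tD_t=\sum_j\varepsilon_j$. Moreover, $\tilde E_1=V-Y$, where

$$V=X_0/\sqrt\ell+\tilde Z_1,\qquad Y=X_\ell/\sqrt\ell.$$

Each block is written once in the cycle, so $(S_0,S_\ell)$ determines every intermediate word. It therefore determines every $\tilde Z_j-\tilde E_j$. Let $i=I(V;Y)/d$. The chain rule, data processing and the maximum-entropy property give

$$m\ln2\ge\frac{I(S_0,\tilde Z_1;S_\ell)+I(\tilde Z_2,\dots,\tilde Z_\ell;S_\ell\mid S_0,\tilde Z_1)}d\ge i+\frac12\sum_{j=2}^\ell\ln\frac1{\varepsilon_j}.\tag{3}$$

Apply Lemma 4 to $\varepsilon_1$. For $j\ge2$, use $\varepsilon_j+\delta\ln(1/\varepsilon_j)\ge\delta(1+\ln(1/\delta))$. Adding these inequalities and using (3),

$$\sum_{t=1}^\ell D_t+2\delta m\ln2\ge(\ell+1)\delta+\delta\ln\frac1{4\delta^{\ell+1}}+\eta\Gamma.$$

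Since $4\delta^{\ell+1}=4^{-m}$, the logarithmic terms cancel.

Let $\Phi_j$ be the value of $\Phi$ at the law of $X_{j\ell}/\sqrt\ell$, and put $\lambda=(\ell+1)\delta-\eta$. We have shown that the total error of cycle $j$ is at least

$$\lambda+\eta\big(\min\{\Phi_j,\tau\}-\Phi_{j-1}\big).\tag{4}$$

*Step 2: many cycles.* We claim that every deterministic cyclic protocol has total error at least $J\lambda-\eta\tau$ over $J$ cycles. We use induction on $J$, with $\tau$ fixed. The case $J=0$ is trivial.

Translate all models so that the deterministic initial model is zero. Then $\Phi_0=(\sqrt\tau-\sqrt\alpha)^2<\tau$. If $\Phi_j<\tau$ for all $j\le J$, then (4) telescopes and proves the claim.

Otherwise, let $j\ge1$ be the first index with $\Phi_j\ge\tau$. By (4), the first $j$ cycles cost at least $j\lambda+\eta(\tau-\Phi_0)\ge j\lambda$. Given $Z_1,\dots,Z_{j\ell}$, the remaining rounds form a deterministic cyclic protocol. By induction they cost at least $(J-j)\lambda-\eta\tau$, which proves the claim.

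Finally, take $\tau=J=T/\ell$. The total error is at least $J(\ell+1)\delta-2\sqrt{\alpha J}$. Divide by $T$ and use $\alpha\le\delta$. ∎

**Proof of the lower bound in Theorem 1.** Take $\ell=1$ in Theorem 3. ∎

**Proof of the lower bound in Theorem 2.** Condition on $\omega$. Suppose block $j$ is active in $T_j$ rounds, and condition also on the updates of all other rounds. In its active rounds, the contribution $g^{(j)}(\omega,S_t^{(j)})$ is an $n$-bit protocol with the same increments as $X_t$.

By Theorem 1, these rounds have total error at least $2^{-n}T_j-\sqrt{2^{1-n}T_j}$. Sum over $j$ and use $\sum_j\sqrt{T_j}\le\sqrt{\ell T}$. ∎

### C. Lower Bounds in Theorems 4 and 5

**Lemma 5.** Let $X$ and $Y$ have the same finitely supported law $\mu$, with entropy at most $md\ln2$. Let $Z\sim\gamma_1$ be independent of $X$.

(a) For $0<\beta\le1$, we have $\|\beta X+Z-Y\|^2\ge D_\beta$.

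(b) If $1\le n\le n_*$ and $I(Z;Y\mid X)\le nd\ln2$, then $\|X+Z-Y\|^2\ge F(m,n)$.

*Proof.* Put $K=2^m$, $\rho=\sqrt{1-K^{-2}}$ and $r_u=r(\mu_u)$. For $b>0$, let $U=X+\sqrt b\,Z$. Lemmas 2 and 3 with $\nu=\mu_b$ give, for $0<\alpha\le b$,

$$\|U-Y\|^2\ge r_b\int_\alpha^b\frac{du}{r_u}-b+2\sqrt\alpha\,r(U\mid Y).\tag{5}$$

Write $r_b^2=s^2+b$ with $s\ge0$. Then $r_u^2\le s^2+u$ for $u\le b$. The entropy bound on $Y$ gives $r(U\mid Y)\ge r_b/K$, and the same bound on $X$ gives $r_b\le K\sqrt b$. We may therefore take $\alpha=s^2/(K^2-1)\le b$ in (5), or let $\alpha\to0$ if $s=0$. This yields

$$\|U-Y\|^2\ge2s^2+b-2\rho s\sqrt{s^2+b}.\tag{6}$$

*Part (a).* Take $b=\beta^{-2}$. Since $\|X\|=\|Y\|$ and $\langle X,Z\rangle=0$,

$$\|\beta X+Z-Y\|^2=\beta\|U-Y\|^2+(1-\beta)^2\|X\|^2+1-1/\beta.$$

The maximum-entropy property gives $\|X\|\ge s$. Put $v=\sqrt{1+\beta^2s^2}$. By (6), the right side is at least

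$$s^2+v^2-2\rho sv=D_\beta+\Big(s\sqrt{1+\beta^2D_\beta}-v\sqrt{1-D_\beta}\Big)^2.\tag{7}$$

The identity uses $(1+\beta^2D_\beta)(1-D_\beta)=\rho^2$. This proves (a).

*Part (b).* Put

$$\Delta=Y-X,\quad k=2^n,\quad c=\sqrt{k^2-1},\quad a=\sqrt{1-k^2/K^2},\quad Q=2K^2(1-a).$$

The condition on $n$ says that $4\le k^2\le2K-1$. We will show that

$$\langle\Delta,Z\rangle=c\quad\Longrightarrow\quad\|\Delta\|^2\ge Q.$$

This suffices. Multiplying $X$ and $Y$ by a nonzero scalar preserves the hypotheses, so in general $\langle\Delta,Z\rangle^2\le(c^2/Q)\|\Delta\|^2$. It follows that $\|Z-\Delta\|^2\ge1-c^2/Q=F(m,n)$.

Assume then that $\langle\Delta,Z\rangle=c$. For every $b$,

$$\|\Delta\|^2=\|U-Y\|^2+2c\sqrt b-b.\tag{8}$$

Let $b_1=c^2/a^2$, so that $K^2+b_1=(K^2-1)/a^2$.

*Case 1: $r_{b_1}^2\ge K^2+b_1$.* Use (6) with $b=b_1$, so that $s\ge K$. Substituting $s=\sqrt{b_1}\sinh\theta$ turns its right side into $b_1(\cosh2\theta-\rho\sinh2\theta)$. This is nondecreasing once $\cosh2\theta\ge K$. At $s=K$ we have

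$$\cosh2\theta=1+\frac{2(K^2-k^2)}{k^2-1}\ge K,$$

because $k^2\le2K-1$. We may therefore replace $s$ by $K$. Then (8) gives

$$\|\Delta\|^2\ge2K^2-\frac{2(K^2-1)}a+\frac{2c^2}a=Q.$$

*Case 2: $r_{b_1}^2<K^2+b_1$.* Set

$$\alpha=\frac{k^2}{c^2},\qquad b_2=\frac{k^4}{a^2c^2},\qquad R=r_{b_2},\qquad R_0=\sqrt{K^2+b_2}.$$

Direct calculation gives $\sqrt{K^2+\alpha}=aR_0$. Since $k^2\ge4$, we have $\alpha\le\frac49b_1$ and $b_1<b_2\le\frac{16}9b_1$. We claim that

$$R\int_\alpha^{b_2}\frac{du}{r_u}\ge R_0\int_\alpha^{b_2}\frac{du}{\sqrt{K^2+u}}=2(1-a)R_0^2.\tag{9}$$

For all $u\le b_2$ we have $r_u^2\le R^2-b_2+u$. The ratio $R/\sqrt{R^2-b_2+u}$ is nonincreasing in $R$, so (9) holds if $R\le R_0$.

Suppose $R>R_0$. The case hypothesis gives $r_u^2\le K^2+u$ for $u\le b_1$. Hence the left side of (9) is at least $\psi(R)$, where

$$\psi(x)=\int_\alpha^{b_1}\frac{x\,du}{\sqrt{K^2+u}}+\int_{b_1}^{b_2}\frac{x\,du}{\sqrt{x^2-b_2+u}}.$$

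For $x\ge R_0$, differentiation gives

$$\sqrt{K^2+b_1}\,\psi'(x)\ge b_1-\alpha-\frac{(b_2-b_1)^2}{2(K^2+b_1)}\ge\Big(\frac59-\frac{49}{162}\Big)b_1>0.$$

Thus $\psi(R)\ge\psi(R_0)$, which proves (9).

Now take $b=b_2$. The bound on $I(Z;Y\mid X)$ gives $r(U\mid Y)\ge r(U\mid X,Y)\ge\sqrt{b_2}/k$. Combining (5), (8) and (9),

$$\|\Delta\|^2\ge2(1-a)(K^2+b_2)-2b_2+\frac{2k^2}{ac^2}+\frac{2k^2}a=Q.\qquad∎$$

**From Lemma 5 to protocols.** Condition on $\omega$. Append a round $T+1$ with a fresh update, and set $X_{T+1}=X_0$. By Assumption 2, its error is at most $1+4P^2$ under either definition of $D_t$.

Stack $N$ independent runs into vectors of dimension $Nd$. Let $\iota$ be independent of them and uniform on $\{1,\dots,T+1\}$, and put

$$(X,Z,Y)=(X_{\iota-1},Z_\iota,X_\iota).$$

Then $X$ and $Y$ have the same law, whose entropy is at most $Ndm\ln2+\ln(T+1)$. The vector $Z$ is standard Gaussian and independent of $\Pi=(\iota,Z_1,\dots,Z_{\iota-1})$, and $\Pi$ determines $X$. For an $(m,n)$-protocol we also have

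$$I(Z;Y\mid X)\le I(Z;Y,\Pi)=I(Z;Y\mid\Pi)\le Ndn\ln2.$$

Apply Lemma 5 with $m$ replaced by $m+\log_2(T+1)/(Nd)$. This replacement preserves $n\le n_*$. Letting $N\to\infty$ gives

$$T\bar D_T+1+4P^2\ge(T+1)D,$$

where $D=F(m,n)$ in Theorem 4 and $D=D_\beta$ in Theorem 5. ∎

### D. Achievability

**Proof of Lemma 1.** Draw $\lfloor2^{md}\rfloor$ independent uniform unit vectors. Two coordinates of such a vector $y$ have joint density $\frac{d-2}{2\pi}(1-y_1^2-y_2^2)^{(d-4)/2}$ on the unit disk. Consequently,

$$\Pr(y_1\ge a)=(1-a^2)^{d/2}e^{o(d)},\qquad\Pr(y_1\ge a,\ y_2\ge\zeta)=(1-a^2-\zeta^2)^{d/2}e^{o(d)}.$$

Put $J=\lfloor2^{nd}\rfloor$ and condition on one codeword $x$. For some constant $\kappa>0$ and all large $d$, the hypotheses imply two estimates.

- The number of other neighbors of $x$ is binomial with mean at most $Je^{-\kappa d}$. It reaches $J$ with probability at most $(e^{1-\kappa d})^J$.
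- Call a unit vector $u\perp x$ *bad* if no neighbor $y$ has $y\cdot u\ge\zeta$. Each fixed $u$ is bad with probability at most $\exp(-e^{\kappa d})$.

Apply Fubini's theorem, Markov's inequality and a union bound over codewords. They give a codebook in which every $x$ has at most $J$ neighbors and a set of bad directions of normalized measure at most $1/d$.

Let $Z_\perp$ be the component of $Z$ orthogonal to $x$. Its direction is uniform and independent of its length. If that direction is not bad, some neighbor has $y\cdot Z\ge\zeta|Z_\perp|-|x\cdot Z|$. Otherwise choose $y=x$. Since $\mathbb E|Z_\perp|=(1-o(1))\sqrt d$ and $\mathbb E|x\cdot Z|\le1$, the lemma follows. ∎

**Theorems 1, 2 and 4.** Equation (1) proves achievability in Theorems 1 and 4. For Theorem 2, give each block its own $n$-bit spherical protocol and add the resulting models.

**Theorem 5.** For the contracting target, the spherical protocol with $n=m$ has

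$$D_t\le1+s^2(1+\beta^2-2\beta a)-2s\zeta+o(1).$$

Let $v=\sqrt{1+\beta^2s^2}$, and let $(a,\zeta)\to(\rho\beta s/v,\ \rho/v)$ within the region of Lemma 1. The bound tends to the expression in (7). The square in (7) vanishes at $s^2=(1-D_\beta)/(1-\beta^2+2\beta^2D_\beta)$.

**Theorem 3.** Take rates $0<n'<m'$ satisfying (2), so that $n'<n$. Let $B=\lfloor2^{nd}\rfloor$. Give each block an independent uniformly random hash function $C\to\{1,\dots,B\}$. Put $x_t=x_0$ for $t<0$, and initialize the blocks with the hashes of $x_0$. The spherical trajectory $(x_t)$ is independent of the hash functions.

Consider a competing sequence of $\ell$ successive neighbors that differs from the true window exactly on a nonempty set $A$ of positions. It has the same hashes with probability $B^{-|A|}$.

If $A$ contains every position, there are at most $2^{(m'+(\ell-1)n')d}$ such sequences. Otherwise there are at most $2^{n'd|A|}$. Indeed, the neighbor relation is symmetric, so the positions in $A$ can be filled outward from the known ones. For large $d$, the probability that decoding is ambiguous is therefore at most

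$$2^{(m'+(\ell-1)n')d}B^{-\ell}+2^\ell\,2^{n'd}B^{-1}=o(1),$$

uniformly in $t$. On that event the decoder outputs a fixed codeword. The decoded model is then within $o(1)$ of the spherical model in the norm $\|\cdot\|$, so $F(m',n')$ is achievable. By continuity, this remains true with equality in (2).

It remains to choose the rates. Let $p=\delta\,\ell^{-\ell/(\ell+1)}$, so that $(\ell+1)p=\ell^{1/(\ell+1)}L$. If $(\ell+1)p\ge1$, a constant model suffices. Otherwise $p<1/2$, and we define $0<n'<m'$ by

$$4^{-n'}=\frac{\ell p}{1-p},\qquad4^{n'-m'}=4p(1-p).$$

Then $F(m',n')=(\ell+1)p$, and

$$4^{-m'-(\ell-1)n'}=4\ell^\ell p^{\ell+1}(1-p)^{1-\ell}\ge4\delta^{\ell+1}=4^{-m}.$$

Hence $m'+(\ell-1)n'\le m$, as required. ∎
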